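\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\textup{Reg}}
\newcommand{\Price}{\textup{Price}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Reading a Follower's Optimism from Rewards:\\ The Price of Hidden Actions in Hierarchical Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical bandit, a leader acts first, a follower answers with one of $B$ actions, and the leader sees a reward but not the answer. Existing leaders protect themselves with a bonus large enough for all $B$ actions, even after the follower has discarded most of them. We ask whether the leader can tell, from rewards alone, how optimistic the follower still is. If he runs UCB, she can. His current upper confidence bound equals, up to a small error, a fixed linear function of the reward sequence, in which the $i$-th reward has weight proportional to $\sqrt{i}-\sqrt{i-1}$. This holds even if the agents see independent copies of the reward and the follower slightly perturbs his bonuses. We use it to determine the worst-case factor by which hiding the actions of such a follower inflates the centralized logarithmic regret. The factor is $\Theta(\min\{B,\log(1/\Delta)\})$, where $\Delta$ is the smallest gap between the leader's best action and a worse one. Earlier bounds give $\min\{B,1/\Delta\}$. Our lower bound holds for every leader and every positive perturbation level. The same linear rule also makes a hierarchy of any depth reproduce, to first order and in probability, the pull counts of centralized UCB.
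\end{abstract}

\section{Introduction}

A learner who cannot observe a teammate has trouble interpreting her own rewards, since a poor outcome may be due to her choice or to his exploration. \citet{kao} isolated this difficulty in the \emph{hierarchical bandit}. A leader picks a row $a$ of an unknown $A\times B$ matrix of mean rewards. A follower sees the row and picks a column $b$. Both get a noisy reward, and the leader is never told the column. Kao, Wei and Subramanian showed that no coordination is needed. The follower runs an ordinary bandit algorithm in each row, and the leader adds his average regret bound, of order $\sqrt{B\log T/n}$ after $n$ visits, to her empirical mean for that row.

This rule is nearly minimax optimal, but its gap-dependent guarantee can be far from that of a single learner. Let $\Delta_{a,b}$ be the gap of the pair $(a,b)$, and let $\Delta_a=\min_b\Delta_{a,b}$. On a sub-optimal row, a centralized learner loses order $\sum_b\log T/\Delta_{a,b}$, whereas the hierarchical bound is $B\log T/\Delta_a$. If the row has one decent column and many bad ones, the two differ by a factor of $\min\{B,1/\Delta_a\}$. The follower soon knows that only one column is left in contention, but the leader keeps paying for $B$. What she lacks is a single number, his largest upper confidence bound in the row. \emph{Can she recover this number from the rewards, and what does it cost her to have to do so?}

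We answer both questions for followers who run UCB with bonus $\sqrt{L/m}$ after $m$ pulls, where $L$ is of order $\log T$. Let $Y_1,\dots,Y_n$ be the rewards that the leader has seen in a row. Theorem~\ref{thm:track} shows that
\begin{equation}\label{eq:U}
U_n=\sum_{i=1}^n\frac{\sqrt{i}-\sqrt{i-1}}{\sqrt n}\,Y_i+\sqrt{\frac{BL}{n}}
\end{equation}
is a two-sided estimate of the follower's confidence bound. It has the form of the usual index, with the empirical mean replaced by a weighted mean that favors \emph{early} rewards. The reason is a conservation law for UCB from which all the unknown gaps cancel. The follower is not modified and sends no signals. Nor does the leader simulate him. Her rewards may be independent of his, and he may multiply each bonus, in each round, by an arbitrary factor in $[1-\eps,1+\eps]$.

For $\eps\le B^{-1/2}$, a leader who uses \eqref{eq:U} has, as $T\to\infty$, expected regret of order
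\[
\sum_{a,b:\,\Delta_{a,b}>0}\frac{\log T}{\Delta_{a,b}}+\sum_{a:\,\Delta_a>0}\min\Big\{B,\ \log\frac{2}{\Delta_a}\Big\}\frac{\log T}{\Delta_a}.
\]
Theorem~\ref{thm:regret} gives the finite-time bound. We then show that the remaining factor is unavoidable. For every $\eps>0$ there are instances on which any leader must pay it, even if she knows the follower's code (Theorem~\ref{thm:lower}). So the worst-case price of hiding the actions of these followers is $\Theta(\min\{B,\log(1/\Delta)\})$, where $\Delta$ is the smallest positive $\Delta_a$ (Corollary~\ref{cor:price}). Because \eqref{eq:U} is linear and has the same form at every level, it also extends to several followers and to deep hierarchies.

\paragraph{Related work.}
The closest results are the gap-dependent bounds of \citet{kao} and, in the language of model selection, of \citet{arora} and \citet{cutkosky}. They assume only that the follower has a regret guarantee, so they cover more followers than we do. For UCB followers they give at best $B\log T/\Delta_a$ on the row described above. We keep their optimistic leader and their index as a safeguard, and change the estimate of a row's value.

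Centralized rates are known when the agents can be tightly coupled. With common rewards and agreed deterministic rules, each agent can replay the others \citep{chang}. With private rewards but visible actions, agents can signal through their actions \citep{changlu}. Neither method is available to our leader. Our lower bound concerns a given class of followers, and does not restrict protocols in which both agents are designed together.

The noiseless continuous-time model of UCB, in which all indices share one value, is taken from \citet{kalvit} and \citet{han}, who use it to predict pull counts from the means. We use it in the other direction, to recover the common value when neither means nor counts are known. To our knowledge this has not been done before. Work on inverse bandits studies the complementary observer, who sees actions but no rewards \citep{guo,petriconi}. Finally, the ``flat UCB'' of \citet{coquelin} passes the largest leaf index up a tree explicitly. Our deep-hierarchy result obtains the same first-order allocation without passing any index.

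\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Constants in $\order(\cdot)$ and $\Theta(\cdot)$ are universal.

\paragraph{Two-agent hierarchical bandits.}
In round $t\in[T]$ the leader chooses a row $a_t\in[A]$. The follower sees it and chooses an arm $b_t\in[B]$, which stays hidden from the leader. A fresh pair of rewards in $[0,1]^2$ is then drawn from a law determined by $(a_t,b_t)$. Both coordinates have mean $\mu_{a_t,b_t}$, and each agent sees one of them. The rewards are \emph{common} if the coordinates are equal and \emph{private} if they are independent. Our upper bounds allow any joint law.

For the analysis only, we order the arms so that $\mu_{a,1}\ge\dots\ge\mu_{a,B}$. Let $\mu^*=\max_a\mu_{a,1}$, $\Delta_{a,b}=\mu^*-\mu_{a,b}$ and $\Delta_a=\Delta_{a,1}$. Define
\[
\Reg(T)=\sum_{t=1}^T\Delta_{a_t,b_t},\qquad H(\mu)=\sum_{a,b:\,\Delta_{a,b}>0}\frac1{\Delta_{a,b}}.
\]

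\paragraph{UCB followers.}
Fix $T\ge8$ and $\delta\in(0,1)$, and let $\ell=\log(2ABT/\delta)$. The parameters $L\ge8\ell$ and $\eps\in[0,1/4]$ are known to the leader.

\begin{assumption}[$\eps$-UCB]\label{ass}
In each row, the follower first tries every arm once. On each later visit to the row he plays an arm maximizing the index $\hat\mu_b+\theta_b\sqrt{L/n_b}$, where $n_b$ and $\hat\mu_b$ are his count and empirical mean for arm $b$ of that row. The multipliers $\theta_b\in[1-\eps,1+\eps]$ and the tie-breaking may be chosen anew in each round, using the past and private randomness.
\end{assumption}

The case $\eps=0$ is the fixed-horizon form of UCB1 \citep{auer}. A positive $\eps$ allows for rounding, for randomized bonuses, and for lower-order terms in the confidence radius that the leader does not know.

For $n>B$, the follower's \emph{level} $\lambda_n$ in a row is the smallest value that his maximal index has taken on visits $B+1,\dots,n$ to that row. It is the best upper confidence bound on $\mu_{a,1}$ that he has had so far.

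\paragraph{Benchmark.}
A centralized learner can guarantee expected regret $\order(H(\mu)\log T)$. This order is optimal for Bernoulli rewards with means bounded away from $0$ and $1$ \citep{lai}. Taking $\delta=1/T$ and $L=8\ell$, we therefore define
\[
\Price_\eps(B,\Delta)=\inf_{\text{leader}}\ \sup_{\text{instance}}\ \limsup_{T\to\infty}\ \sup_{\eps\text{-UCB follower}}\ \frac{\E[\Reg(T)]}{H(\mu)\log T}.
\]
The instances range over those with at most $B$ arms per row, $H(\mu)>0$, and every positive $\Delta_a$ at least $\Delta$. The leader knows $T$ and the dimensions of the matrix.

\section{Learning with a UCB Follower}\label{sec:upper}

Fix a row, drop its index, and measure time in visits to it. Let $d_b=\mu_1-\mu_b$. Imagine first that there is no noise and that pulls are infinitely divisible. Then UCB keeps all indices at a common value $\mu_1+v$, which decreases with time. The count of arm $b$, the total count, and the regret within the row are
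\[
\nu_b(v)=\frac{L}{(v+d_b)^2},\qquad N(v)=\sum_b\nu_b(v),\qquad G(v)=\sum_bd_b\nu_b(v).
\]
These functions depend on all the gaps, but they satisfy one relation that does not.

\begin{lemma}[Conservation law]\label{lem:law}
Let $F(v)=v\sqrt{N(v)}$ for $v>0$. Then $F'=-G'/(2\sqrt N)\ge0$ and $F(\infty)=\sqrt{BL}$.
\end{lemma}
\begin{proof}
We have $2\sqrt N\,F'=2N+vN'=2L\sum_bd_b(v+d_b)^{-3}=-G'$. The limit is immediate.
\end{proof}

Let $n=N(v)$ be the time, $\lambda=\mu_1+v$ the level, and $r=\mu_1-G'/N'$ the current reward rate. Lemma~\ref{lem:law} says that
\begin{equation}\label{eq:ode}
\frac{\mathrm d\lambda}{\mathrm dn}=\frac{r-\lambda}{2n},\qquad\text{and in integrated form,}\qquad \sqrt n\,\lambda(n)=\sqrt{BL}+\int_0^n\frac{r(s)}{2\sqrt s}\dd s.
\end{equation}
The statistic \eqref{eq:U} is the discrete version of this formula. The quantity $F^2/L=\sum_b(1+d_b/v)^{-2}$ is a smoothed count of the arms still in contention. The follower can discard an arm only by suffering regret on it, and Lemma~\ref{lem:law} gives the exact rate of exchange. Low early rewards thus tell the leader that fewer arms remain, and the weights in \eqref{eq:U} cancel the corresponding part of the bonus.

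Algorithm~\ref{alg} adds to $U_n$ the margin
\[
\rho(n)=c\sqrt{\frac{\ell\log(e+n/\ell)+\Gamma}{n}},\qquad \Gamma=B\log\ell+\eps^2BL,
\]
where $c$ is a universal constant. When $\eps=0$, the factor $B$ multiplies only $\log\ell$, which grows like $\log\log T$. The leader stores three numbers per row.

\begin{algorithm}[t]
\caption{Level tracking for hierarchical bandits}\label{alg}
\textbf{initialize}: $n(a)=S(a)=W(a)=0$ and $I(a)=\infty$ for all $a\in[A]$.\\
\For{$t=1,\dots,T$}{
The leader picks a row $a$ maximizing $I(a)$.\\
The follower plays according to Assumption~\ref{ass}, and the leader sees her reward $Y$.\\
$n(a)\leftarrow n(a)+1$. Write $n=n(a)$.\\
$S(a)\leftarrow S(a)+Y$ and $W(a)\leftarrow W(a)+(\sqrt n-\sqrt{n-1})\,Y$.\\
$I(a)\leftarrow\min\Big\{\frac{W(a)+\sqrt{BL}}{\sqrt n}+\rho(n),\ \ \frac{S(a)}{n}+3\sqrt{\frac{BL}{n}}\Big\}$.
}
\end{algorithm}

The analysis must show that the cancellation in \eqref{eq:ode} survives noise, discreteness and the multipliers. Generate the follower's samples of each arm in advance, and let $\hat\mu_b(m)$ be the mean of the first $m$. Set
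\[
\zeta_b=\max_{m\le T}\sqrt m\,|\hat\mu_b(m)-\mu_b|,\qquad z_b=\eps+\zeta_b/\sqrt L.
\]
After $m$ pulls, the index of arm $b$ lies between the two values $\mu_b+(1\pm z_b)\sqrt{L/m}$. Let $b_i$ be the arm played on visit $i$, and let $n_b(i)$ be the count of arm $b$ after that visit. Put $w_i=\sqrt i-\sqrt{i-1}$. Put $y_i=\lambda_i-\mu_1$ for $i>B$, and $y_i=\infty$ for $i\le B$. The next two lemmas are deterministic, and are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:counts}
Suppose that $z_b\le1/2$ for all $b$. Then every $y_i$ is positive. Moreover, for $i\ge B$, $v>0$ and all $b$:
\begin{enumerate}
\item[(a)] if $v\le y_i$, then $n_b(i)\le(1+z_b)^2\nu_b(v)+1$;
\item[(b)] if $v\ge y_j$ for some $j\le i+1$, then $n_b(i)\ge(1-z_b)^2\nu_b(v)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:path}
Suppose that $z_b\le1/2$ for all $b$. Then after any number $n\ge BL$ of visits,
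\[
\Big|\sqrt{BL}-\sum_{i=1}^nw_id_{b_i}-\sqrt n\,y_n\Big|\le20\sqrt L\sum_{b=1}^B\frac{z_b}{\sqrt b}+6\sqrt B.
\]
\end{lemma}

The error in Lemma~\ref{lem:path} does not grow with $n$, and the $b$-th best arm enters it with weight only $b^{-1/2}$. This is what keeps $B$ from multiplying $\ell$ below.

\begin{theorem}\label{thm:track}
Suppose that Assumption~\ref{ass} holds and that $c$ is large enough. For any leader, with probability at least $1-3\delta$, in every row and after every number $n\ge BL$ of visits,
\[
\lambda_n>\mu_{a,1}\qquad\text{and}\qquad|U_n-\lambda_n|\le\rho(n).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:azuma} and a union bound, with probability at least $1-\delta$ every arm of every row has $\zeta_b\le\sqrt{\ell/2}\le\sqrt L/4$. Then $z_b\le1/2$, so Lemmas~\ref{lem:counts} and~\ref{lem:path} apply. Let $\xi_i=Y_i-\mu_{b_i}$. Since $\sum_{i\le n}w_i=\sqrt n$ and $\sum_bb^{-1/2}\le2\sqrt B$,
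\[
\sqrt n\,|U_n-\lambda_n|\le\underbrace{\Big|\sum_{i\le n}w_i\xi_i\Big|}_{\textbf{term}_1}+20\underbrace{\sum_b\frac{\zeta_b}{\sqrt b}}_{\textbf{term}_2}+40\eps\sqrt{BL}+6\sqrt B.
\]

The $\xi_i$, set to zero for visits that never occur, are martingale differences. The first $\lceil\ell\rceil$ of them contribute at most $\sqrt{\lceil\ell\rceil}$ to $\textbf{term}_1$. The remaining weights satisfy $\sum w_i^2\le\log(n/\ell)$, because $w_i^2\le1/i$. By Lemma~\ref{lem:azuma}, with probability at least $1-\delta$ we have $\textbf{term}_1=\order(\sqrt{\ell\log(n/\ell)})$ for all rows and all $n\ge BL$.

For $\textbf{term}_2$, apply Lemma~\ref{lem:azuma} to each block $2^j\le m<2^{j+1}$. This gives $\P(\zeta_b\ge x)\le(2+2\log_2T)e^{-x^2}$. Let $\kappa^2=\log(2+2\log_2T)=\order(\log\ell)$. The variables $\max\{\zeta_b-\kappa,0\}$ are independent and have tails at most $e^{-x^2}$. By Lemma~\ref{lem:subg}, with probability at least $1-\delta$, in all rows,
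\[
\textbf{term}_2=\order\Big(\sqrt{B\log\ell}+\sqrt{\ell(1+\log B)}\Big).
\]
Finally, $1+\log B\le\log(n/\ell)$ because $n\ge8B\ell$.
\end{proof}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass}, with probability at least $1-4\delta$, Algorithm~\ref{alg} satisfies both $\Reg(T)=\order(\sqrt{ABLT})$ and
\[
\Reg(T)=\order\left(L\,H(\mu)+\sum_{a:\,\Delta_a>0}\frac{\min\big\{BL,\ \ \ell\log(2/\Delta_a)+B\log\ell+\eps^2BL\big\}}{\Delta_a}\right).
\]
\end{theorem}
\begin{proof}
Work on the event in the proof of Theorem~\ref{thm:track}. At a further cost of $\delta$, assume also that $|\sum_{i\le n}\xi_i|\le\sqrt{n\ell/2}$ for all rows and all $n$. Letting $v\downarrow0$ in Lemma~\ref{lem:counts}(a) gives, at all times,
\begin{equation}\label{eq:cap}
n_b\le\frac{9L}{4d_b^2}+1.
\end{equation}
Hence $d_bn_b\le2\sqrt{Ln_b}$, and $\sum_bd_bn_b\le2\sqrt{BLn}$ after $n$ visits. The second entry of the minimum defining $I(a)$ therefore lies in $[\mu_{a,1},\,\mu_{a,1}+4\sqrt{BL/n}]$. The first entry exceeds $1$ if $n<BL$, and is at least $\lambda_n$ otherwise. So $I(a)\ge\mu_{a,1}$ at all times, and a row is chosen only when $I(a)\ge\mu^*$.

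By \eqref{eq:cap}, the optimal rows contribute $\order(LH(\mu))$. Consider a sub-optimal row that is visited $n+1$ times in all. Its last visit costs at most $1$. Just before that visit $I(a)\ge\mu^*$, so
\begin{equation}\label{eq:old}
n\Delta_a^2\le16BL.
\end{equation}
Every row with $n'$ visits thus costs $\order(\sqrt{BLn'})$, and Cauchy--Schwarz gives the first claim. For the second we distinguish three cases.

If $n<BL$, the row costs at most $BL+1\le2\sum_bL/\Delta_{a,b}$.

If $n\ge BL$ and $\rho(n)\le\Delta_a/4$, then $\mu^*\le U_n+\rho(n)\le\lambda_n+2\rho(n)$ gives $y_n\ge\Delta_a/2$. Lemma~\ref{lem:counts}(a) yields $n_b(n)\le9L/\Delta_{a,b}^2+1$ for every $b$. The row costs $\order(\sum_bL/\Delta_{a,b})$.

If $n\ge BL$ and $\rho(n)>\Delta_a/4$, then either $n\Delta_a^2\le32c^2\Gamma$ or $(n/\ell)/\log(e+n/\ell)\le32c^2/\Delta_a^2$. Together with \eqref{eq:old}, this gives
\[
n\Delta_a^2=\order\big(\min\{BL,\ \ell\log(2/\Delta_a)+\Gamma\}\big).
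\]
The arms with $d_b\le\Delta_a$ cost at most $2n\Delta_a$ in total. The other arms have $d_b\ge\Delta_{a,b}/2$, so by \eqref{eq:cap} they cost $\order(\sum_bL/\Delta_{a,b})$. Summing over rows completes the proof.
\end{proof}

For comparison, suppose that the leader could see the arms. She could then use the largest of her own bounds, empirical mean plus $\sqrt{\ell/(2n_b)}$, as the index of a row. By Lemma~\ref{lem:counts}(b), this lies in $[\mu_{a,1},\lambda_n]$ with high probability, and the second case above would give regret $\order(LH(\mu))$. The additional sum in Theorem~\ref{thm:regret} is therefore due to the hidden actions.

\subsection{Extensions}

\paragraph{Multiple followers.}
In the multi-follower model of \citet{kao}, each of $M$ followers has his own rewards, and the leader sees only their average. She cannot replay any of them, even when $\eps=0$. But \eqref{eq:U} is affine in the rewards. Apply its weights to the averaged rewards, and add the average of the terms $\sqrt{B^jL/n}$, where follower $j$ has $B^j$ arms. The result is the average of the $M$ individual statistics. By Theorem~\ref{thm:track}, with probability at least $1-3M\delta$ and for $n\ge L\max_jB^j$, it is within the average margin of the followers' average level.

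\paragraph{Deep hierarchies.}
Consider a finite rooted tree with an agent at each internal node and an arm at each leaf. An agent sees only her own choices, and a copy of the reward in the rounds that pass through her. Let every agent be greedy with respect to \eqref{eq:U}, with no margin and a fixed tie-breaking rule. For a child $v$, the parameter $B$ is the number $B_v$ of leaves in its subtree, and an unvisited child has index $\infty$.

\begin{theorem}\label{thm:deep}
Fix the tree and the reward laws, and let $L\to\infty$ with $T/L\to\infty$. Then the number of pulls of each leaf $k$ with gap $\Delta_k>0$, divided by $L$, converges in probability to $\Delta_k^{-2}$.
\end{theorem}

These are the first-order pull counts of a single UCB learner on the leaves, so depth does not change the constant. Unlike Theorem~\ref{thm:regret}, this statement concerns typical behavior only and does not bound expected regret. Its proof is in Appendix~\ref{app:deep}.

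\section{A Matching Lower Bound}\label{sec:lower}

The logarithm in Theorem~\ref{thm:regret} comes from $\sum_{i\le n}w_i^2\asymp\log n$. Each time scale adds its own noise to the leader's count of the remaining arms. We now show that no method avoids this accumulation. We build two rows that shed arms over about $B$ successive scales. The second sheds them slightly more slowly, so it ends with $\Omega(B)$ arms in contention while the first ends with $\order(1)$. The discrepancy is spread so thinly that the two reward curves cannot be reliably told apart.

In this section time is measured in units of $L$. For a gap vector $d\in[0,\infty)^B$ with minimum $0$, let $x=x(t)>0$ solve $\sum_b(x+d_b)^{-2}=t$. Define
\[
f_b=(x+d_b)^{-2},\qquad K_p=\sum_b(1+d_b/x)^{-p},\qquad \pi_b=\frac{\mathrm df_b}{\mathrm dt}=\frac{(1+d_b/x)^{-3}}{K_3},\qquad g=\sum_b\pi_bd_b.
\]
Thus $f_b(t)$ is the noiseless count of arm $b$, $\pi(t)$ is the sampling distribution, and $g(t)$ is the regret rate. Tildes mark the same objects for a second vector $\tilde d$. The following lemma is proved in Appendix~\ref{app:proofs}.

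\begin{lemma}\label{lem:twin}
Let $Q$ be a sufficiently large integer, let $B\ge2Q^3$, and let $\Delta>0$. Put $D=\sqrt B\,4^{B/Q}\Delta$. There are vectors $d,\tilde d\in[0,D]^B$, each with minimum $0$, and a number $m\ge B/(2Q^2)$, such that:
\begin{enumerate}
\item[(a)] $\sum_b(\Delta+d_b)^{-1}\le2Q^2/\Delta$, while at least $m$ entries of $\tilde d$ are zero;
\item[(b)] $\tilde K_1\tilde K_3\le16\tilde K_2^2$ at all times;
\item[(c)] $\int_0^\infty(g-\tilde g)^2\dd t=\order(Q^{-1}\log Q)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
There are universal constants $B_0,c_0,C_0>0$ with the following property, for both common and private rewards. Let $B\ge B_0$, $0<\Delta\le2^{-B}$, $\eps\in(0,1/4]$, $\delta=1/T$ and $L=8\ell$. There are two $2\times B$ Bernoulli instances $\mu^{\rm I}$ and $\mu^{\rm II}$, each with a sub-optimal row of gap $\Delta$, such that $H(\mu^{\rm I})\le C_0/\Delta$. For every sufficiently large $T$, there is an $\eps$-UCB follower against whom every leader has
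\[
\E_{\rm I}[\Reg(T)]\ge c_0\frac{B\log T}{\Delta}\qquad\text{or}\qquad\E_{\rm II}[\Reg(T)]\ge\sqrt T.
\]
\end{theorem}
\begin{proof}
Take $d$, $\tilde d$ and $m$ from Lemma~\ref{lem:twin}, with $\tilde d_1=0$. The universal constant $Q$ is fixed below, and $B_0=2Q^3$. In both instances every arm of row $1$ has mean $\frac12+\Delta$. In $\mu^{\rm I}$, row $2$ has means $\frac12-d_b$. In $\mu^{\rm II}$ it has means $\frac12-\tilde d_b$, except that arm $1$ is raised to $\frac12+2\Delta$. Part (a) of the lemma bounds $H(\mu^{\rm I})$. Put $t^*=m/(Q\Delta^2)$ and $n^*=\lfloor t^*L\rfloor$.

\emph{The follower.} Let $\eta\in(0,\eps^2]$ be small and independent of $T$. The \emph{script} for $d$ prescribes the first $n^*$ visits to row $2$. It cycles $\lceil\eta L\rceil$ times through the arms. On each later visit $i$, it draws an arm independently from $\pi(i/L)$. The script for $\tilde d$ uses $\tilde\pi$ instead.

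The follower picks one of the two scripts with a private fair coin. He obeys it as long as its arm is permitted by Assumption~\ref{ass}. From the first violation on, after visit $n^*$, and in row $1$, he runs plain UCB. He is therefore an $\eps$-UCB follower on every instance.

\emph{Three laws.} Generate in advance the leader's randomness, the rewards of row $1$, and $n^*$ scripted visits to row $2$, without checking whether they are permitted. Let $\P_1$ be the law obtained with the script for $d$ and the means $\mu^{\rm I}$. Let $\P_2$ be the law obtained with the script for $\tilde d$ and the means $\mu^{\rm II}$.

A third law $\P_0$ will be close to $\P_2$, yet look exactly like $\P_1$ to the leader. Define
\begin{equation}\label{eq:tilt}
h(t)=\frac1t\int_0^t(\tilde g-g),\qquad
\gamma_b=\frac{1}{\tilde\pi_b}\frac{\mathrm d}{\mathrm dt}(\tilde f_bh)=h+(\tilde g-g-h)\Big(1+\frac{\tilde d_b}{\tilde x}\Big)\frac{\tilde K_3}{\tilde K_2}.
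\end{equation}
The last equality uses $th'=\tilde g-g-h$ and $t=\tilde K_2/\tilde x^2$. Under $\P_0$ the script for $\tilde d$ is used. Both agents' rewards from arm $b$ have mean $\frac12-d_b$ during the cycling phase, and mean $\frac12-\tilde d_b+\gamma_b(i/L)$ on a later visit $i$.

These are valid means. For $t\le t^*$ we have $\tilde x\ge\sqrt{m/t}\ge\Delta$. Also $\tilde K_3\le\tilde K_2$ and $|h|,|\tilde g-g|\le D$. Hence $|\gamma_b|\le5D^2/\Delta$, and all means above are within $6D^2/\Delta\le6B\,16^{B/Q}2^{-B}\le\frac14$ of $\frac12$ when $Q$ is large.

Since $\sum_b\tilde f_b=t$, we have $\sum_b\tilde\pi_b\gamma_b=\tilde g-g$. After the cycling phase, the leader's rewards in row $2$ are therefore independent with means $\frac12-g(i/L)$ under both $\P_0$ and $\P_1$. Her observations have the same law in the two cases.

\emph{The scripts are permitted.} Let $\mathcal G$ be the event that all $n^*$ scripted arms are permitted. We claim that $\P_0(\mathcal G)$ and $\P_1(\mathcal G)$ tend to $1$ if $\eta$ is small enough. In the cycling phase the scripted arm has the smallest count, and this count is at most $\eta L$. Giving it multiplier $1+\eps$ and the others $1-\eps$ makes it a maximizer, since $2\eps/\sqrt\eta\ge1$.

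Now consider $\P_0$ at visit $tL$, for $t\in[B\eta,t^*]$. The numbers $\tilde f_b^{-1/2}$ differ by at most $1$, so $\tilde f_b(B\eta)=\eta+\order(\eta^{3/2})$. By Lemma~\ref{lem:azuma} and convergence of Riemann sums, the following limits hold in probability, uniformly in $t$:
\[
\frac{n_b}{L}\to\tilde f_b(t)+\order(\eta^{3/2}),\qquad
\frac{n_b\hat\mu_b}{L}\to\tilde f_b(t)\Big(\frac12-\tilde d_b+h(t)\Big)+\order(\eta).
\]
The second limit follows by integrating the definition of $\gamma_b$. So all empirical means are shifted by nearly the same amount $h(t)$. Put $\lambda=\frac12+\tilde x(t)+h(t)$ and $\theta_b=(\lambda-\hat\mu_b)\sqrt{n_b/L}$. Since $\tilde f_b(t)\ge\eta/2$, the limit of $\theta_b$ is $1+\order(\sqrt\eta)$. For small $\eta$ these multipliers lie in $[1-\eps,1+\eps]$. They make all indices equal to $\lambda$, so every arm is permitted. The same argument without tildes, and with $h=0$, applies to $\P_1$.

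\emph{The divergence.} Bernoulli laws with means $p,q\in[\frac14,\frac34]$ have divergence at most $6(p-q)^2$, and there are at most two independent rewards per visit. Hence
\[
\limsup_{T\to\infty}\frac{\KL(\P_0\|\P_2)}{L}\le12B\eta+24\int_0^{t^*}\sum_b\tilde\pi_b\gamma_b^2\dd t+96\Delta^2\tilde f_1(t^*).
\]
The last term is at most $96/Q$, because $\tilde f_1(t^*)\le t^*/m$. By \eqref{eq:tilt},
\[
\sum_b\tilde\pi_b\gamma_b^2\le2h^2+2(\tilde g-g-h)^2\frac{\tilde K_1\tilde K_3}{\tilde K_2^2}.
\]
Lemma~\ref{lem:twin}(b,c) and Hardy's inequality (Lemma~\ref{lem:hardy}) bound the integral by $\order(Q^{-1}\log Q)$. Recall that $L/\log T\to16$. Fix $Q$ large and then $\eta$ small, so that $\KL(\P_0\|\P_2)\le\frac18\log T$ for all large $T$.

\emph{Conclusion.} Let $\mathcal E$ be the event that the leader, fed with the pre-generated rewards, visits row $2$ fewer than $n^*$ times. Then $\P_0(\mathcal E)=\P_1(\mathcal E)$. With probability $\frac12$ the coin selects the script that matches the instance. In that case, on $\mathcal G$, the real interaction agrees with the pre-generated one up to the $n^*$-th visit to row $2$.

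If $\P_1(\mathcal E)\le\frac23$, then $\P_1(\mathcal E^c\cap\mathcal G)\ge\frac14$ for large $T$. Thus $\E_{\rm I}[\Reg(T)]\ge n^*\Delta/8\ge c_0B\log T/\Delta$.

Otherwise $\P_0(\mathcal E\cap\mathcal G)\ge\frac12$ for large $T$, and Lemma~\ref{lem:change} gives $\P_2(\mathcal E\cap\mathcal G)\ge\frac14T^{-1/4}$. Thus $\E_{\rm II}[\Reg(T)]\ge\frac18T^{-1/4}(T-n^*)\Delta$, which exceeds $\sqrt T$ for large $T$.
\end{proof}

\begin{corollary}\label{cor:price}
Let $B\ge1$, $0<\Delta\le1/4$ and $0<\eps\le\min\{1/4,B^{-1/2}\}$. For both common and private rewards,
\[
\Price_\eps(B,\Delta)=\Theta\big(\min\{B,\ \log(1/\Delta)\}\big).
\]
The upper bound also holds for $\eps=0$.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:regret}. Its failure event contributes $\order(1)$ to the expectation. Moreover $B\log\ell=o(\log T)$, $\eps^2B\le1$, and $\sum_{a:\Delta_a>0}1/\Delta_a\le H(\mu)$.

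For the lower bound, let $B'=\min\{B,\lfloor\log_2(1/\Delta)\rfloor\}$. If $B'\ge B_0$, apply Theorem~\ref{thm:lower} with $B'$ arms. One of its alternatives holds for infinitely many $T$, so the price is at least $c_0B'/C_0$. If $B'<B_0$, a constant lower bound suffices. The standard argument of \citet{lai} gives one for the single-column instances $(\frac12,\frac14)$ and $(\frac12,\frac34)$.
\end{proof}

\section{Conclusion and Future Directions}

A UCB learner reveals his confidence bound through a linear statistic of his rewards. A leader who tracks it loses a factor of $\min\{B,\log(1/\Delta)\}$ against a centralized learner. No leader does better in the worst case once the follower may perturb his bonuses.

Our lower bound does not cover $\eps=0$. With common rewards and known tie-breaking, the leader can then replay the follower. With private rewards she cannot, but the order of his pulls may carry information that our scripted follower erases. Whether this removes the logarithm is open. It would also be useful to find counterparts of \eqref{eq:ode} for KL-UCB and for optimistic value iteration in hierarchical MDPs.

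\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
The index of arm $1$ always exceeds $\mu_1$, so $y_i>0$.

Part (a) is trivial if $n_b(i)=1$. Otherwise, at its last pull up to visit $i$, arm $b$ had the maximal index, which was at least $\mu_1+y_i$. Hence $v+d_b\le(1+z_b)\sqrt{L/(n_b(i)-1)}$.

In part (b), all indices were at most $\mu_1+v$ at the start of some visit $j'$ with $B<j'\le i+1$. Arm $b$ then had at most $n_b(i)$ pulls. Hence $v+d_b\ge(1-z_b)\sqrt{L/n_b(i)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $Z=\sum_bz_b/\sqrt b$. Whenever both parts of Lemma~\ref{lem:counts} apply to a pair $(i,v)$,
\begin{equation}\label{eq:both}
|n_b(i)-\nu_b(v)|\le3z_b\nu_b(v)+1\quad\text{for all }b,\qquad\text{and}\qquad N(v)\le4i.
\end{equation}
Since the arms are sorted, $\nu_b\le N/b$. Define the positive linear functional
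\[
\Phi_n[f]=\frac{f(n)}{2\sqrt n}+\frac14\int_0^nf(s)s^{-3/2}\dd s.
\]
For Lipschitz $f$ with $f(0)=0$, integration by parts gives $\Phi_n[f]=\int_0^nf'(s)/(2\sqrt s)\dd s$. We will use two values, for $p,q\ge0$ and $0<\tau<n$:
\begin{equation}\label{eq:Phi}
\Phi_n[\min\{ps,q\}]\le\sqrt{pq},\qquad\Phi_n[\mathbf 1\{s>\tau\}]=\frac1{2\sqrt\tau}.
\end{equation}
Let $R$ be the linear interpolation of $R(i)=\sum_{j\le i}d_{b_j}$. Then $\sum_{i\le n}w_id_{b_i}=\Phi_n[R]$.

\emph{Step 1: replace the regret by its noiseless value at the current level.} Let $\hat R(s)=G(y_{\lceil s\rceil})$, where $G(\infty)=0$. For $s\le B$ we have $|R(s)-\hat R(s)|\le s$. For $s>B$, apply \eqref{eq:both} with $i=\lceil s\rceil\le2s$ and $v=y_i$, and use $|R(s)-R(i)|\le1$. In both cases,
\[
|R(s)-\hat R(s)|\le2\min\{s,B\}+3\sum_{b:\,d_b>0}z_b\min\Big\{\frac{8d_bs}{b},\frac{L}{d_b}\Big\}.
\]
By \eqref{eq:Phi}, $|\Phi_n[R]-\Phi_n[\hat R]|\le9\sqrt LZ+2\sqrt B$.

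\emph{Step 2: integrate over levels.} For $v>y_n$, let $\tau(v)=\max\{i\le n:y_i\ge v\}$, which lies in $[B,n-1]$. For $s\le n$,
\[
\hat R(s)=\int_{y_n}^\infty|G'(v)|\,\mathbf 1\{s>\tau(v)\}\dd v.
\]
Tonelli's theorem, \eqref{eq:Phi} and Lemma~\ref{lem:law} give
\[
\Phi_n[\hat R]=\int_{y_n}^\infty\sqrt{\frac{N(v)}{\tau(v)}}\,F'(v)\dd v,\qquad\text{while}\qquad\sqrt{BL}-F(y_n)=\int_{y_n}^\infty F'(v)\dd v.
\]
The bounds \eqref{eq:both} hold for the pair $(\tau(v),v)$. Using $\tau\ge N/4$ and $\nu_b\le L/v^2$,
\[
\Big|\sqrt{\frac N\tau}-1\Big|\le\min\Big\{1,\frac{4|\tau-N|}{3N}\Big\}\le4\sum_bz_b\min\Big\{\frac1b,\frac L{F^2}\Big\}+\min\Big\{1,\frac{4B}{3N}\Big\}.
\]
Integrate this against $F'(v)\dd v$. For the sum, use $\int_0^\infty\min\{1/b,L/u^2\}\dd u=2\sqrt{L/b}$. For the last term, $d_b\le1$ implies $|G'|\le|N'|$, so $F'\le|(\sqrt N)'|$. That term thus contributes at most $\int_0^\infty\min\{1,4B/(3u^2)\}\dd u\le3\sqrt B$. Therefore
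\[
\big|\Phi_n[\hat R]-\sqrt{BL}+F(y_n)\big|\le8\sqrt LZ+3\sqrt B.
\]

\emph{Step 3: the endpoint.} Apply \eqref{eq:both} to $(n,y_n)$, and evaluate $N$ and $\nu_b$ at $y_n$. Then
\[
|F(y_n)-\sqrt n\,y_n|=\frac{y_n|N-n|}{\sqrt N+\sqrt n}\le3\sum_bz_b\frac{y_n\nu_b}{\sqrt N}+\frac{y_nB}{\sqrt n}.
\]
Here $y_n\nu_b/\sqrt N\le y_n\sqrt{\nu_b/b}\le\sqrt{L/b}$. Lemma~\ref{lem:counts}(a) also gives $n/2\le n-B\le9BL/(4y_n^2)$, so $y_n^2\le9/2$. As $n\ge BL$ and $L\ge8$, the right-hand side is at most $3\sqrt LZ+\sqrt B$.

Adding the three steps proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
\emph{Construction.} Let $J=\lfloor B/Q\rfloor-Q$ and $m=J/Q$. Then $J\ge B/(2Q)\ge Q^2$, so $m\ge B/(2Q^2)\ge Q$. For $0\le j\le J$, put
\[
k_j=B-Q(J-j),\qquad\omega_j=\sqrt{k_j}+\sqrt m\,(1-j/J),\qquad\tilde k_j=\lceil\omega_j^2\rceil.
\]
We have $\tilde k_j\ge k_j\ge Q(j+Q)$, $\tilde k_J=k_J=B$, $k_0<Q^2+Q$ and $\tilde k_0\ge m$. Also
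\[
\sqrt{k_j}-\sqrt{k_{j-1}}\ge\frac{Q}{2\sqrt B}\ge\sqrt{\frac{Q}{8J}}\ge\frac{\sqrt m}{J},
\]
so $\omega_j$ and $\tilde k_j$ are nondecreasing.

For $j\in[J]$, let $q_j=k_j-k_{j-1}$ and $\sigma_j=4^j\Delta$. The vector $d$ has $k_0$ zeros and, for each $j\in[J]$, has $q_j$ entries equal to $e_j=\sigma_j\sqrt{k_j}$. The vector $\tilde d$ is built in the same way from $\tilde k$, with the same $\sigma_j$. All entries are at most $D$. Since $q_j=Q$ and $e_j\ge4^jQ\Delta$, part (a) follows.

Next,
\[
\tilde q_j\le2\omega_j(\omega_j-\omega_{j-1})+1\le\frac{2\omega_jQ}{\sqrt{k_j}}+1.
\]
Consequently the following bounds hold both with and without tildes:
\begin{equation}\label{eq:slow}
\frac{q_j}{\sqrt{k_j}}\le3\sqrt{\frac{Q}{j+Q}},\qquad\frac{q_j}{k_j}\le\frac3{j+Q}.
\end{equation}

\emph{Expansion of the regret rate.} Write $s=\sqrt t$ and $\phi(u)=u/(1+u)^3$. Define
\[
\alpha_j=2\big(\sqrt{k_j}-\sqrt{k_{j-1}}\big),\qquad\beta_j=\frac{\sqrt Q}{(j+Q)^{3/2}},\qquad\psi_j(s)=\min\Big\{\sigma_js,\frac1{\sigma_js}\Big\}^{1/2}.
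\]
We claim that for all $s>0$,
\begin{equation}\label{eq:expand}
s\,g(s^2)=\sum_{j=1}^J\alpha_j\phi(\sigma_js)+\order\Big(\sum_{j=1}^J\beta_j\psi_j(s)\Big).
\end{equation}
The proof uses only monotonicity of $k_j$ and \eqref{eq:slow}, so it applies with tildes as well.

Fix $s$, and let $i\in\{0,\dots,J\}$ be the number of $j\in[J]$ with $e_j\le x$. Put $\iota=1/(i+Q)$. Because $e_{j+1}\ge4e_j$,
\[
\chi_j:=\min\{e_j/x,\ x/e_j\}\le4^{1-|i-j|}.
\]
Below, $P_j$ stands for a quantity $C(1+|i-j|)^C$, where the universal constant $C$ may change from one occurrence to the next.

The ratio $(j+Q)/(i+Q)$ and its inverse both equal $1+\order(\iota P_j)$. For $Q\ge12$, \eqref{eq:slow} gives
\[
1\le\frac{k_j}{k_{j-1}}\le1+\frac4{j+Q}\le\Big(\frac{j+Q}{j-1+Q}\Big)^4.
\]
Telescoping, $(k_j/k_i)^{\pm1}=1+\order(\iota P_j)$, and hence $q_j\le\iota k_iP_j$. For $p\in\{1,2,3\}$, the quantity $(1+e_j/x)^{-p}$ is within $3\chi_j$ of $\mathbf 1\{j\le i\}$. Therefore
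\[
|K_p-k_i|\le3\sum_jq_j\chi_j=\order(\iota k_i).
\]
For large $Q$ this places each $K_p$ in $[k_i/2,2k_i]$, which proves part (b).

From the definitions, $x=\sqrt{K_2}/s$ and
\[
s\,g(s^2)=\sum_j\frac{q_j\sqrt{K_2}}{K_3}\,\phi(e_j/x),\qquad \frac{e_j}{x}=\sigma_js\sqrt{\frac{k_j}{K_2}}.
\]
Since $q_j=\alpha_j(\sqrt{k_j}+\sqrt{k_{j-1}})/2$, the coefficient of $\phi(e_j/x)$ is $\alpha_j(1+\order(\iota P_j))$. Since $|u\phi'(u)|\le2\phi(u)$, the ratio $\phi(e_j/x)/\phi(\sigma_js)$ lies between $k_j/K_2$ and its inverse, so it is $1+\order(\iota P_j)$. The $j$-th term thus differs from $\alpha_j\phi(\sigma_js)$ by at most $\iota\alpha_jP_j\phi(\sigma_js)$.

By \eqref{eq:slow}, $\iota\alpha_j\le\beta_jP_j$. Also $\phi(\sigma_js)\le\psi_j^2$. Finally $\psi_j^2\le P_j\chi_j$, and $\chi_j$ decays geometrically in $|i-j|$, so $P_j\psi_j=\order(1)$. The error in the $j$-th term is therefore $\order(\beta_j\psi_j)$, which proves \eqref{eq:expand}.

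\emph{Comparing the rows.} Subtract the two versions of \eqref{eq:expand}, and use $\phi(\sigma_js)\le\psi_j$. This gives $s|g-\tilde g|\le\sum_jc_j\psi_j(s)$, with $c_j=|\alpha_j-\tilde\alpha_j|+\order(\beta_j)$. We have $\sum_j\psi_j(s)=\order(1)$ and $\int_0^\infty\psi_j(s)\dd s/s=4$. By Cauchy--Schwarz,
\[
\int_0^\infty(g-\tilde g)^2\dd t=2\int_0^\infty s^2(g-\tilde g)^2\,\frac{\mathrm ds}{s}=\order\Big(\sum_j(\alpha_j-\tilde\alpha_j)^2+\sum_j\beta_j^2\Big).
\]
Here $\sum_j\beta_j^2\le1/Q$. Since $0\le\tilde k_j^{1/2}-\omega_j\le1/(2\omega_j)$,
\[
|\alpha_j-\tilde\alpha_j|\le\frac{2\sqrt m}{J}+\frac1{\omega_{j-1}}.
\]
The squares of the first terms sum to $4m/J=4/Q$. For the second terms, $\omega_j^2\ge\max\{m,Qj\}$ gives
\[
\sum_{j=0}^{J-1}\frac1{\omega_j^2}\le\sum_{j=0}^{J-1}\frac2{m+Qj}\le\frac2m+\frac2Q\log(1+Q^2).
\]
As $m\ge Q$, part (c) follows.
\end{proof}

\section{Deep Hierarchical Bandits Extension}\label{app:deep}

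\begin{proof}[Proof of Theorem~\ref{thm:deep}]
All limits are in probability as $L\to\infty$. For a node $v$, let $\mu_v$ be the largest mean of a leaf in its subtree. For $\lambda>\mu_v$, put $N_v(\lambda)=\sum_k(\lambda-\mu_k)^{-2}$, summing over those leaves. Let $u_v$ be the inverse of $N_v$, with $u_v(\infty)=\mu_v$.

A subtree evolves only when it is visited, so we may imagine $v$ being visited forever. Let $n^v_k(s)$ count the pulls of leaf $k$ in the first $\lfloor s\rfloor$ visits to $v$. We prove by induction on height that
\begin{equation}\label{eq:ind}
n^v_k(tL)/L\to(u_v(t)-\mu_k)^{-2}
\end{equation}
for every $t\in(0,\infty]$ at which the right-hand side is finite. This is trivial at a leaf. At the root it implies the theorem, because $T/L\to\infty$ and counts are monotone.

\emph{The index tracks the level.} Suppose that \eqref{eq:ind} holds for $v$. Let $R_L(t)$ be $1/L$ times the linearly interpolated regret against $\mu_v$ after $tL$ visits. It converges to
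\[
R_\infty(t)=\sum_{k:\,\mu_k<\mu_v}\frac{\mu_v-\mu_k}{(u_v(t)-\mu_k)^2}.
\]
The convergence is uniform on $[0,\infty]$, since the functions are monotone and the limit is bounded and continuous. Also $|R_L(t)-R_\infty(t)|\le t$. By \eqref{eq:Phi}, $\sup_{t>0}|\Phi_t[R_L-R_\infty]|\to0$.

Let $U^v_n$ be the parent's index for $v$, and put $t=n/L$. Lemma~\ref{lem:law} with $L=1$, and the definition of $U_n^v$, give
\[
\sqrt t\,(u_v(t)-\mu_v)=\sqrt{B_v}-\Phi_t[R_\infty],\qquad
\sqrt t\,(U^v_n-\mu_v)=\sqrt{B_v}-\Phi_t[R_L]+\frac1{\sqrt L}\sum_{i\le n}w_i\xi_i.
\]
By Lemma~\ref{lem:azuma}, $\P(|\sum_{i\le n}w_i\xi_i|\ge x\sqrt n)\le2e^{-2x^2n/(1+\log n)}$, which is summable in $n$. Hence $\sup_{n\ge\eta L}|U^v_n-u_v(n/L)|\to0$ for each $\eta>0$. For $n<\eta L$ we have $U^v_n\ge\eta^{-1/2}$.

Let $\tau_v(\lambda)=\min\{n:U^v_n<\lambda\}$. We conclude that $\tau_v(\lambda)/L\to N_v(\lambda)$ if $\lambda>\mu_v$, and that $\P(\tau_v(\lambda)=\infty)\to1$ if $\lambda<\mu_v$.

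\emph{Induction step.} Suppose that \eqref{eq:ind} holds for all children $v$ of a node $p$. The agent at $p$ does not choose a child whose index is below $\lambda$ while another child has index at least $\lambda$. So for $\lambda>\mu_p$, after $\sum_v\tau_v(\lambda)$ visits to $p$, each child $v$ has had exactly $\tau_v(\lambda)$ visits. This total, divided by $L$, tends to $N_p(\lambda)$. The count of leaf $k$ at that moment, divided by $L$, tends to $(\lambda-\mu_k)^{-2}$. Monotonicity and continuity now give \eqref{eq:ind} for $p$ at every finite $t$.

At $t=\infty$, the lower bound follows from finite $t$. For the upper bound, let $k$ be a leaf with $\mu_k<\mu_p$, lying in the subtree of the child $v$. If $\mu_v=\mu_p$, use $n^p_k(\infty)\le n^v_k(\infty)$. Otherwise take $\lambda\in(\mu_v,\mu_p)$. With probability tending to one, the index of a best child never falls below $\lambda$, so $v$ gets at most $\tau_v(\lambda)$ visits. The count of $k$ is then at most $((\lambda-\mu_k)^{-2}+o(1))L$. Let $\lambda\uparrow\mu_p$.
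\end{proof}

\section{Auxiliary Lemmas}

The following facts are standard.

\begin{lemma}[Maximal Azuma--Hoeffding inequality]\label{lem:azuma}
Let $\xi_1,\dots,\xi_n$ be martingale differences, each lying, given the past, in an interval of length $1$. For fixed $c_1,\dots,c_n$ and $x>0$,
\[
\P\Big(\max_{j\le n}\Big|\sum_{i\le j}c_i\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{\sum_ic_i^2}\Big).
\]
\end{lemma}

\begin{lemma}[{Sub-Gaussian Hoeffding inequality; \citealp[Section~2.6]{vershynin}}]\label{lem:subg}
Let $X_b\ge0$ be independent with $\P(X_b\ge x)\le e^{-x^2}$ for all $x>0$, and let $c_b\ge0$. For $\ell\ge1$, with probability at least $1-e^{-\ell}$,
\[
\sum_bc_bX_b\le\sum_bc_b+\order\Big(\sqrt{\ell\textstyle\sum_bc_b^2}\Big).
\]
\end{lemma}

\begin{lemma}[Hardy's inequality]\label{lem:hardy}
For $f\in L^2(0,\infty)$, $\ \int_0^\infty\big(\frac1t\int_0^tf\big)^2\dd t\le4\int_0^\infty f^2$.
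\end{lemma}

\begin{lemma}[Data processing]\label{lem:change}
For probability measures $\P,\P'$ and any event $\mathcal E$,
\[
\P(\mathcal E)\log\frac1{\P'(\mathcal E)}\le\KL(\P\|\P')+\log2.
\]
\end{lemma}

\end{document}
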